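\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\title{Notes on the Power of Linear Spectral Methods:\\ A Converse for the Low-Degree Likelihood Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

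\begin{document}

\maketitle

\begin{abstract}
Kunisky, Wein, and Bandeira showed that a successful spectral method forces the low-degree likelihood ratio to be large. We ask whether a large low-degree likelihood ratio, at any degree, can be turned back into a spectral method whose entries have \emph{constant} degree. For every model of a positive semidefinite $n\times n$ signal in additive Gaussian noise, we show that degree \emph{one} is enough. If the degree-$D$ likelihood ratio is robustly large, then there is a matrix of dimension at most $4n^{D-1}$, linear in the data, whose top eigenvalue detects the signal with a wide gap once the signal is multiplied by $O(\log n)$. This holds for all priors and all $D$, so every such model has an analogue of the Kikuchi matrices of tensor PCA.

We also prove a reverse implication that needs no spectral gap, and we show that neither positivity nor a power of $\log n$ can be removed from the main theorem.
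\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section*{Overview}
\addcontentsline{toc}{section}{Overview}

The low-degree method \cite{HS17,HKP17,Hop18} predicts the difficulty of a testing problem from the norm of its \emph{low-degree likelihood ratio} (LDLR). One piece of evidence for it is a theorem of Kunisky, Wein, and Bandeira \cite[Theorem~4.4]{KWB19}. Suppose an $m\times m$ matrix has entries of degree $d$ in the data, and its norm separates the two hypotheses by a constant factor while erring very rarely under the null. Then the LDLR of degree $O(d\log m)$ is large. They observe that this gives the expected relation between degree and running time only if $d$ is small, and that for tensor PCA a constant $d$ turns out to suffice \cite[Remark~4.5]{KWB19}.

Optimal matrices with constant-degree entries have been found one problem at a time. Examples are:
\begin{itemize}
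\item matrices extracted from sum-of-squares (SoS) proofs \cite{HSSS16};
\item the Kikuchi matrices for tensor PCA \cite{WEM19,Has20,KX26};
\item limited exhaustive search for sparse matrix and tensor PCA \cite{DKWB24,CD21}, which takes a maximum of linear statistics and so corresponds to a diagonal matrix.
\end{itemize}

\noindent We ask whether there is a general reason for such matrices to exist. We find that there is one whenever the signal is positive semidefinite (PSD). This class contains the spiked Wigner model and the spiked tensor models of even order, with arbitrary spike priors and any number of positive spikes. In all of these models, one construction converts the degree-$D$ LDLR into a matrix that is \emph{linear} in the data. It loses a factor $O(\log n)$ in signal strength, whatever the value of $D$.

The closest earlier result is that of Hopkins et al.\ \cite{HKP17}, who convert a robust SoS algorithm into a spectral method. Their hypothesis concerns SoS instead of the LDLR, and the degree of their entries grows with the SoS degree. Low-degree upper bounds, such as those of \cite{LDUB}, produce scalar polynomials instead of matrices of bounded degree. In the other direction, \cite{HKK26,CL26} prove that low-degree hardness rules out certain noisy tests, including all tests of the eigenvalues of a Gaussian data matrix. We know of no earlier general theorem that derives a spectral method of bounded degree from the LDLR.

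Section~\ref{sec:setup} states the question and the main theorem, and Section~\ref{sec:proof} proves it. Section~\ref{sec:examples} gives applications. Section~\ref{sec:more} presents the reverse implication and two examples that limit possible improvements. No result below relies on the low-degree conjecture.

\section{Towards a Converse to the Spectral Lower Bound}
\label{sec:setup}

\subsection{Basic Notions}

We write $\|\cdot\|_F$ and $\la\cdot,\cdot\ra$ for the entrywise Euclidean norm and inner product. An unmarked $\|\cdot\|$ is the Euclidean norm of a vector, the operator norm of a matrix, or the $L^2(\QQ)$ norm of a scalar function. The letters $C,c$ denote positive absolute constants, and $n\ge2$.

In the \emph{additive Gaussian model}, a signal $X\in\RR^N$ is drawn from a prior $\sP$ with finite moments, and $Z\sim\sN(0,I_N)$ is independent of $X$. We observe $Y=X+Z$ under $\PP$ and $Y=Z$ under $\QQ$. The LDLR $L^{\le D}_\sP$ is the projection of $d\PP/d\QQ$ onto polynomials of degree at most $D$. By \cite[Theorem~2.6]{KWB19}, for independent $X^1,X^2\sim\sP$,
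\begin{equation}\label{eq:ldlr}
\|L^{\le D}_\sP\|^2=\sum_{k=0}^D\frac{\EE\la X^1,X^2\ra^k}{k!}=\big\|\EE_\sP\,\Phi(X)\big\|_F^2,
\qquad \Phi(X):=\Big(\frac{X^{\otimes k}}{\sqrt{k!}}\Big)_{k=0}^D .
\end{equation}
We call $\sP$ a \emph{PSD prior} if $\RR^N=\RR^{n\times n}$ and $X\succeq0$ almost surely.

\begin{definition}
A \emph{spectral method} of dimension $m$ and entry degree $d$ is a symmetric $m\times m$ matrix $M(Y)$ whose entries are polynomials of degree at most $d$. It is \emph{linear} if the entries are linear forms. A sequence of spectral methods \emph{distinguishes with a gap} if, for some constant $\gamma>0$ and thresholds $B=B(n)>0$, we have $\|M(Y)\|\le B$ with probability $1-o(1)$ under $\QQ$, and $\|M(Y)\|\ge(1+\gamma)B$ with probability $1-o(1)$ under $\PP$.
\end{definition}

\begin{question}\label{q:main}
If $\|L^{\le D}\|$ is large, is there a spectral method of dimension $N^{O(D)}$, with entry degree bounded independently of $D$, that distinguishes with a gap at a comparable signal strength?
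\end{question}

\subsection{Robust Divergence}

The norm $\|L^{\le D}\|$ can be large when no test works at all. A rare signal may dominate it, or the prior may put half of its mass at zero \cite[Section~4.1]{KWB19}. To exclude both cases, we ask that the norm stay large when the prior is reweighted.

\begin{definition}
For $\eta\in(0,1)$, let $\Lambda_{D,\eta}(\sP):=\min\|L_\nu^{\le D}\|$, where the minimum is over probability measures $\nu\le\sP/\eta$.
\end{definition}

\noindent The minimum is attained, because the densities $d\nu/d\sP$ form a weak-$*$ compact set. If $\Lambda_{D,\eta}$ is small, then a substantial part of the prior is itself hard for degree $D$.

Call $\sP$ \emph{homogeneous} if the law of $\la X^1,X^2\ra$ given $X^1$ does not depend on $X^1$. Spherical spikes, Rademacher spikes, and uniformly random spikes of fixed sparsity all give homogeneous priors. For these, reweighting changes nothing.

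\begin{proposition}\label{prop:hom}
If $\sP$ is homogeneous, then $\Lambda_{D,\eta}(\sP)=\|L_\sP^{\le D}\|$ for every $\eta$.
\end{proposition}
\begin{proof}
Let $T=\EE_\sP\Phi$. The function $\la T,\Phi(X)\ra$ is almost surely constant, so it equals $\|T\|_F^2$. Averaging over $\nu$ and applying Cauchy--Schwarz gives $\|\EE_\nu\Phi\|_F\ge\|T\|_F$.
\end{proof}

\subsection{The Main Theorem}

\begin{theorem}\label{thm:main}
Let $\sP$ be a PSD prior on $\RR^{n\times n}$. Suppose that $\Lambda_{D,\eta}(\sP)^2\ge e^s$ for some $D\ge1$, $s\ge1$, and $\eta\in(0,1)$. Then there is a linear spectral method $M$, of dimension at most $4n^{D-1}$, with the following properties.
\begin{enumerate}
\item[(i)] $M(Y^\top)=M(Y)$ for all $Y$, and $M(X)\succeq0$ whenever $X\succeq0$.
\item[(ii)] $\Pr\{\|M(Z)\|\ge t\}\le n^{-st^2}$ for every $t\ge1$.
\item[(iii)] $\|M(X)\|\ge1/(C\log n)$ with probability at least $1-\eta$ over $X\sim\sP$.
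\end{enumerate}
If $\sP$ is homogeneous, then (iii) holds almost surely.
\end{theorem}

\noindent To see that this answers Question~\ref{q:main}, multiply the signal by $\lambda$. By linearity,
\[
\lambda_{\max}\big(M(\lambda X+Z)\big)\ge\frac{\lambda}{C\log n}-\|M(Z)\|
\]
for every $X$ satisfying (iii). Thus at $\lambda=3C\log n$ the top eigenvalue is at least $2$ under the planted model, while the norm is at most $1$ under the null. The two error probabilities are at most $\eta+n^{-s}$ and $n^{-s}$. An exponentially large LDLR therefore gives an exponentially small type I error, which is the regime of \cite[Theorem~4.4]{KWB19}.

\begin{remark}
For a homogeneous prior, $M$ is obtained from the moments $\EE X^{\otimes k}$, $k\le D$, by eigendecompositions of matrices of size at most $n^D$. We make no claim that these moments are easy to compute for an arbitrary prior. They do not depend on the data, so in general the test is a non-uniform algorithm of size $n^{O(D)}$.
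\end{remark}

\section{From the LDLR to a Linear Spectral Method}
\label{sec:proof}

The proof has two steps. First, we bound any homogeneous polynomial of degree $k$ on the PSD cone by a product of the norms of $k$ linear matrices, each of which is small on noise. Then we apply this bound to a polynomial that is large on the signal, and conclude that one of the factors is large.

\subsection{Block Matrices}

View a symmetric matrix $A$ on $\RR^n\otimes\RR^h$ as an $n\times n$ array of $h\times h$ blocks $A_{ab}=A_{ba}^\top$. Define
\[
A[Y]:=\sum_{a,b}Y_{ab}A_{ab},\qquad \Tr_1A:=\sum_aA_{aa},\qquad \sigma(A):=\|\Tr_1(A^2)\|^{1/2}.
\]
The partial trace $\Tr_1$ preserves the PSD order. We have
\[
\Tr_1(A^2)=\sum_{a,b}A_{ab}A_{ab}^\top=\sum_{a,b}A_{ab}^\top A_{ab},
\]
so $\sigma(A)$ is the operator norm of all the blocks placed in one row. In particular $\sigma$ is a norm. Since $\la A,X\otimes U\ra=\la A[X],U\ra$, we have $A[X]\succeq0$ whenever $A\succeq0$ and $X\succeq0$.

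The parameter $\sigma$ controls the noise. The standard bounds for matrix Gaussian series \cite[Theorem~4.1.1]{Tro15} state that
\begin{equation}\label{eq:tropp}
\Pr\{\|A[Z]\|\ge t\}\le2h\,e^{-t^2/2}\quad\text{and}\quad\EE\|A[Z]\|\le\sqrt{2\log(2h)}\qquad\text{if }\sigma(A)\le1.
\end{equation}

\subsection{Factoring a Polynomial on the PSD Cone}

Set $J:=\lceil2\log_2n\rceil$ and $\kappa:=2(\sqrt{2J+1}+5)$, so that $\kappa\le C\sqrt{\log n}$.

\begin{theorem}\label{thm:factor}
Let $T$ be an $n^k\times n^k$ matrix. There are PSD matrices $A_j$ on $\RR^n\otimes\RR^{n^{j-1}}$ with $\sigma(A_j)\le1$, for $j=1,\dots,k$, such that
\[
|\la T,X^{\otimes k}\ra|\le\kappa^k\,\|T\|_F\prod_{j=1}^k\|A_j[X]\|\qquad\text{for every }X\succeq0 .
\]
\end{theorem}

\noindent We remove one tensor factor at a time, using the next lemma. Its constant does not depend on $h$, which is why the loss in Theorem~\ref{thm:main} does not depend on $D$.

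\begin{lemma}\label{lem:step}
Let $T$ be a symmetric matrix on $\RR^n\otimes\RR^h$. There are PSD matrices $A$ on $\RR^n\otimes\RR^h$ and $\tau$ on $\RR^h$ such that
\[
\pm T\preceq(I\otimes\tau^{1/2})\,A\,(I\otimes\tau^{1/2}),\qquad\|\tau\|_F\le2\|T\|_F,\qquad\sigma(A)\le\kappa/2 .
\]
\end{lemma}

We first deduce the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:factor}]
We use induction on $k$, the case $k=0$ being trivial. Since $X^{\otimes k}$ is symmetric, we may replace $T$ by its symmetric part. Apply Lemma~\ref{lem:step} with $h=n^{k-1}$, and write $U=X^{\otimes(k-1)}$. Both $U$ and $X\otimes U$ are PSD, so
\[
|\la T,X\otimes U\ra|\le\la A[X],\tau^{1/2}U\tau^{1/2}\ra\le\|A[X]\|\,\la\tau,X^{\otimes(k-1)}\ra .
\]
Take $A_k=2A/\kappa$ and apply the inductive hypothesis to $\tau$.
\end{proof}

To prove the lemma, we would like to take $\tau=(\Tr_1T^2)^{1/2}$ and rescale $T$ by $\tau^{-1/2}$ on each side. This rescaling is the symmetric form of Vidal's gauge for matrix product states \cite{Vid03}, and is closely related to Pisier's operator Hilbert space \cite{Pis96}. By itself it does not bound $\sigma$, because $T$ may couple eigenspaces of $\tau$ at very different scales. We will show that only $O(\log n)$ neighboring scales interact, and replace their couplings by larger block-diagonal matrices.

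\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $\rho=\Tr_1(T^2)$. For $i\in\mathbb{Z}$, let $P_i$ project onto the eigenvectors of $\rho^{1/2}$ with eigenvalue in $(2^{i-1},2^i]$, and put $\tau=\sum_i2^iP_i$. Then $\tau^2\preceq4\rho$, so $\|\tau\|_F^2\le4\Tr\rho=4\|T\|_F^2$.

For $w=\sum_ae_a\otimes u_a$, we have $\|T(e_a\otimes u_a)\|^2=u_a^\top(T^2)_{aa}u_a\le u_a^\top\rho\,u_a$. Hence
\begin{equation}\label{eq:crude}
\|Tw\|^2\le n\,w^\top(I\otimes\rho)\,w .
\end{equation}
Write $\bar P_i=I\otimes P_i$ and $T_{ij}=\bar P_iT\bar P_j$. By \eqref{eq:crude} and the symmetry of $T$,
\[
T=\sum_{i,j}T_{ij}\qquad\text{and}\qquad\|T_{ij}\|\le\sqrt n\,2^{\min(i,j)} .
\]
Fix $w$ and let $w_i=\bar P_iw$. We bound the terms of $w^\top Tw=\sum_{i,j}w_i^\top T_{ij}w_j$ in two groups.

\paragraph{Bounding the distant scales.}
Put $c_i=2^{i/2}\|w_i\|$, so that $\sum_ic_i^2=w^\top(I\otimes\tau)w$. Since $2\sum_{l>J}2^{-l/2}\le5\cdot2^{-J/2}\le5/n$,
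\[
\sum_{|i-j|>J}|w_i^\top T_{ij}w_j|\le\sqrt n\sum_{|i-j|>J}2^{-|i-j|/2}c_ic_j\le\frac5{\sqrt n}\,w^\top(I\otimes\tau)w .
\]

\paragraph{Bounding the nearby scales.}
Write $|S|=(S^\top S)^{1/2}$. The singular value decomposition gives $|u^\top Sv|\le\frac12u^\top|S^\top|u+\frac12v^\top|S|v$. Therefore
\[
\sum_{|i-j|\le J}|w_i^\top T_{ij}w_j|\le\sum_iw_i^\top G_iw_i,\qquad G_i:=\sum_{j:\,|i-j|\le J}|T_{ji}| .
\]
Each $G_i$ is PSD and satisfies $G_i=\bar P_iG_i\bar P_i$. By Cauchy--Schwarz,
\[
G_i^2\preceq(2J+1)\sum_jT_{ji}^\top T_{ji}\preceq(2J+1)\,\bar P_iT^2\bar P_i ,
\]
so $\Tr_1(G_i^2)\preceq(2J+1)P_i\rho P_i\preceq(2J+1)4^iP_i$. The $G_i$ have orthogonal ranges, so $G:=\sum_i2^{-i}G_i$ satisfies $\sigma(G)\le\sqrt{2J+1}$.

\medskip
Take $A=G+5n^{-1/2}I$. The two bounds give the required matrix inequality. Since $\sigma(I)=\sqrt n$, we have $\sigma(A)\le\sqrt{2J+1}+5=\kappa/2$.
\end{proof}

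\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The vectors $\EE_\nu\Phi$ with $\nu\le\sP/\eta$ form a convex set. Let $T=(T_0,\dots,T_D)$ be its element of least norm. Then $\|T\|_F^2\ge e^s$, and $\la T,\EE_\nu\Phi\ra\ge\|T\|_F^2$ for every such $\nu$. It follows that
\begin{equation}\label{eq:witness}
\la T,\Phi(X)\ra\ge\|T\|_F^2
\end{equation}
with probability at least $1-\eta$. Otherwise, we could take $\nu$ to be $\sP$ conditioned on the failure of \eqref{eq:witness}. If $\sP$ is homogeneous, then \eqref{eq:witness} holds almost surely by the proof of Proposition~\ref{prop:hom}.

Apply Theorem~\ref{thm:factor} to each $T_k$ with $k\ge1$, obtaining $A_{k,1},\dots,A_{k,k}$. Define the block-diagonal matrix
\[
M(Y):=\bigoplus_{1\le j\le k\le D}\frac{A_{k,j}\big[(Y+Y^\top)/2\big]}{\sqrt{6(k+s)\log n}} .
\]
It is symmetric and satisfies (i). Its dimension is $\sum_{k\le D}\sum_{j\le k}n^{j-1}\le4n^{D-1}$.

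\paragraph{The noise.}
Since $A[Z^\top]=A[Z]^\top$, symmetrizing $Z$ does not increase the norm of any block. By \eqref{eq:tropp} and a union bound, for $t\ge1$,
\[
\Pr\{\|M(Z)\|\ge t\}\le\sum_{k\ge1}2n^k\,n^{-3t^2(k+s)}\le2n^{-3st^2}\sum_{k\ge1}n^{-2k}\le n^{-st^2}.
\]

\paragraph{The signal.}
Let $X\succeq0$ satisfy \eqref{eq:witness}, and put $\theta=\kappa\sqrt{6\log n}\,\|M(X)\|$. Theorem~\ref{thm:factor} gives
\[
|\la T_k,X^{\otimes k}\ra|\le\|T_k\|_F\,(k+s)^{k/2}\theta^k .
\]
Substitute this into \eqref{eq:witness} and apply Cauchy--Schwarz over $k$. Since $(k+s)^k/k!\le e^{k+s}$,
\[
e^s\le\|T\|_F^2\le1+\sum_{k=1}^D\frac{(k+s)^k}{k!}\theta^{2k}\le1+e^s\sum_{k=1}^D(e\theta^2)^k .
\]
If $\theta\le1/3$, the right side is less than $1+e^s/2$, which is less than $e^s$. Hence $\theta>1/3$, and (iii) follows from $\kappa\le C\sqrt{\log n}$.
\end{proof}

\section{Examples: Spiked Tensor and Wishart Models}
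\label{sec:examples}

\subsection{The Spiked Tensor Model with an Arbitrary Prior}

For even $p$, the tensor $x^{\otimes p}$ flattens to a PSD matrix of side $n^{p/2}$. The case $p=2$ is the spiked Wigner model. For a homogeneous prior, a single moment of the overlap then yields an algorithm.

\begin{corollary}\label{cor:tensor}
Let $p$ be even, let $x\in\RR^n$ be drawn from a nonzero homogeneous prior, and let $D\ge1$. Put
\[
\lambda_D:=\sqrt{eD}\,\big(\EE\la x^1,x^2\ra^{pD}\big)^{-1/(2D)} .
\]
If $\lambda\ge Cp\,\lambda_D\log n$, then there is a linear spectral method of dimension at most $4n^{p(D-1)/2}$ such that $\|M(Z)\|\le1$ and $\|M(\lambda x^{\otimes p}+Z)\|\ge2$ with probability at least $1-n^{-D}$.
\end{corollary}
\begin{proof}
For the signal $\lambda_Dx^{\otimes p}$, the term $k=D$ of \eqref{eq:ldlr} equals $(eD)^D/D!\ge e^D$. Apply Theorem~\ref{thm:main} with $s=D$.
\end{proof}

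\noindent For the Rademacher prior and $pD\le2n$, the moment bound in the proof of \cite[Theorem~3.3]{KWB19} gives $\lambda_D=O_p(n^{-p/4}D^{(2-p)/4})$. This is the tradeoff of the Kikuchi matrices.

Now let $x$ be a uniformly random vector with $\ell$ nonzero entries, each $\pm1$. For integers $j\le\ell$, the overlap is at least $j$ with probability at least $\frac12(2n)^{-j}$. Taking $j=\lfloor D/\log n\rfloor$, for $\log n\le D\le\ell\log n$, gives $\lambda_D=O_p(D^{(1-p)/2}\log^{p/2}n)$. This is the tradeoff of limited exhaustive search.

Thus one construction reproduces both known tradeoffs up to logarithmic factors. For these two priors the specialized analyses have better logarithmic factors. Corollary~\ref{cor:tensor} applies equally to priors for which no matrix had been proposed.

\subsection{The Spiked Wishart Model}

Here we observe $r$ independent samples, from $\sN(0,I_n+X)$ under $\PP$ and from $\sN(0,I_n)$ under $\QQ$. Let $\widehat\Sigma=\frac1r\sum_iy_iy_i^\top$ be the sample covariance. The matrix of Theorem~\ref{thm:main} can be applied to $\widehat\Sigma$, which gives entry degree two.

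\begin{corollary}\label{cor:wishart}
Let $n\to\infty$, $r\ge\max(n,2D)$, and $\eta\to0$. Let $\sP$ be a PSD prior. Suppose that for every $\nu\le\sP/\eta$, the Wishart model with prior $\nu$ has $\|L^{\le2D}\|^2\ge e$. If $\lambda/\log n\to\infty$, then a spectral method of dimension at most $4n^{D-1}$, affine in $\widehat\Sigma$, distinguishes covariance $I+\lambda X$ from covariance $I$ with a gap.
\end{corollary}
\begin{proof}
This is an additive Gaussian model whose signal has $r$ independent $\sN(0,X)$ rows. Given $X^1$ and $X^2$, the overlap of two such signals has moment-generating function $\det(I-z^2X^1X^2)^{-r/2}$. Since $0\le\Tr[(X^1X^2)^j]\le\la X^1,X^2\ra^j$, its Taylor coefficients are at most those of $(1-z^2\la X^1,X^2\ra)^{-r/2}$. For $k\le r/2$, the coefficient of $z^{2k}$ is therefore at most $r^k\la X^1,X^2\ra^k/k!$. By \eqref{eq:ldlr}, Theorem~\ref{thm:main} applies to the law of $\sqrt rX$ with $s=1$.

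Let $M$ be the resulting method, and put $W=M(\sqrt r(\widehat\Sigma-I))$. Integrating (ii) gives $\EE\|M(Z)\|\le2$.

Under $\QQ$, let $G$ be the $r\times n$ data matrix and $G'$ an independent copy. The matrix $G^\top G-G'^\top G'$ has the law of $G^\top G'+G'^\top G$. Given $G$, the matrix $G^\top G'$ is a centered Gaussian with covariance at most $\|G\|^2I$. Two applications of Jensen's inequality, together with $\EE\|G\|\le\sqrt r+\sqrt n$, give
\[
\EE_\QQ\|W\|\le\frac2{\sqrt r}\,\EE\|M(G^\top G')\|\le\frac2{\sqrt r}\,\EE\|G\|\,\EE\|M(Z)\|\le8 .
\]

Under $\PP$, fix $X$ with $\sqrt rX$ satisfying (iii), and let $v$ be a top unit eigenvector of $M(X)$. Write $v^\top M(Y)v=\la U,Y\ra$. Then $U\succeq0$ by (i), and $\|U\|_F\le3$ because $\EE|\la U,Z\ra|\le2$. The variable $v^\top Wv$ has mean $\theta=\lambda\sqrt r\la U,X\ra\ge\lambda/(C\log n)$, which tends to infinity. Its standard deviation is
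\[
\sqrt2\,\|U^{1/2}(I+\lambda X)U^{1/2}\|_F\le\sqrt2\,(3+\theta/\sqrt r)=o(\theta).
\]
The inequalities of Markov and Chebyshev complete the proof.
\end{proof}

\section{More on Linear Spectral Methods}
\label{sec:more}

\subsection{The Reverse Implication Without a Gap}

When a spectral method separates by a factor of only $1+\gamma$, the bound of \cite[Theorem~4.4]{KWB19} needs degree about $\gamma^{-1}\log m$. It therefore gives no useful bound on a test that detects a tiny shift of the spectral edge.

\begin{question}
Can a method of entry degree one beat the LDLR by using a very small gap?
\end{question}

\noindent It cannot, provided that its type I error is very small. This part needs no positivity.

\begin{theorem}\label{thm:nogap}
Let $\sP$ be any prior on $\RR^N$, and let $M$ be a spectral method of dimension $m$ and entry degree one. Suppose that for some $t\in\RR$ and some even $k\ge2$,
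\[
\Pr\{\lambda_{\max}(M(Z))\ge t\}\le(9kN)^{-3k}\qquad\text{and}\qquad\Pr\{\lambda_{\max}(M(X+Z))\ge t\}\ge\tfrac12 .
\]
Then, for every $\lambda>0$, the model with signal $\lambda X$ satisfies
\[
\|L^{\le k}\|\ge\frac{c\,\lambda^k}{k\,m\log(kN)} .
\]
\end{theorem}

\noindent The proof is in Appendix~\ref{app:nogap}. Tests of $\|M\|$ are covered by passing to $M\oplus(-M)$. For any fixed $\lambda>1$, the bound diverges at some $k=O(\log(mN))$, so the theorem respects sharp thresholds. As in \cite{KWB19}, it requires a type I error much smaller than $o(1)$. Chen and Li \cite{CL26} need no such assumption, but they treat only the eigenvalues of the data matrix itself.

For PSD priors, the two theorems together show that a gap can always be created.

\begin{corollary}
Let $\sP$ be a PSD prior. Suppose a method satisfies the hypotheses of Theorem~\ref{thm:nogap} with $k\ge C\log(mn)$, and has type II error at most $\eta/2$. Then there is a linear spectral method satisfying the conclusions of Theorem~\ref{thm:main} with $D=s=k$.
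\end{corollary}
\begin{proof}
The given test has power at least $1/2$ under each $\nu\le\sP/\eta$. By Theorem~\ref{thm:nogap} with $\lambda=e$, the law of $eX$ has $\Lambda_{k,\eta}^2\ge e^k$. Apply Theorem~\ref{thm:main}, and absorb the factor $e$ into the constant in (iii).
\end{proof}

\noindent In this sense, linear spectral methods and the LDLR have the same power on PSD signals. Degree corresponds to the logarithm of the dimension up to a factor $\log n$, and signal strengths correspond up to a factor $\log n$.

\subsection{Limits of the Main Theorem}

We use the following consequence of moment comparison. Polynomials of degree at most $d$ with values in a normed space satisfy $\EE\|M(Z)\|^4\le C_d(\EE\|M(Z)\|^2)^2$ \cite{CW01}. By Cauchy--Schwarz, for fixed $d$,
\begin{equation}\label{eq:moment}
\Pr\{\|M(Z)\|>B\}=o(1)\quad\Longrightarrow\quad\EE\|M(Z)\|^2\le(1+o(1))B^2 .
\end{equation}

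\subsubsection{Positivity}

Without positivity, linear methods can lose a polynomial factor.

\begin{proposition}
Let $X$ be uniform on the sphere $\|X\|_F=2\sqrt n$ in $\RR^{n\times n}$. This prior is homogeneous and has $\|L^{\le2}\|^2=9$. If $\lambda=o(\sqrt n)$, then no method of entry degree one, of any dimension, distinguishes $\lambda X+Z$ from $Z$ with a gap.
\end{proposition}
\begin{proof}
The value of the LDLR follows from $\EE\la X^1,X^2\ra^2=16$. Let $M_1(Y)=(M(Y)-M(-Y))/2$ be the linear part of $M$. By \eqref{eq:moment}, $\EE\|M_1(Z)\|=O(B)$. The direction of $Z$ is uniform and independent of $\|Z\|_F$, so
\[
\EE\|M_1(\lambda X)\|=\frac{2\lambda\sqrt n}{\EE\|Z\|_F}\,\EE\|M_1(Z)\|=o(B).
\]
Hence $\|M(\lambda X+Z)\|\le(1+o(1))B$ with probability $1-o(1)$.
\end{proof}

\subsubsection{The Logarithmic Loss}

For PSD priors, a power of $\log n$ must be lost, even if we allow any constant entry degree and unlimited dimension.

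\begin{proposition}\label{prop:log}
Fix $d\ge1$. There are PSD priors on $\RR^{n\times n}$ with the following two properties.
\begin{enumerate}
\item[(i)] $\Lambda_{D,1/n}\to\infty$ for some $D=O_d(\log\log n)$.
\item[(ii)] For some $c_d>0$ and all $0<\lambda\le c_d\sqrt{\log n/\log\log n}$, no method of entry degree $d$, of any dimension, distinguishes $\lambda X+Z$ from $Z$ with a gap.
\end{enumerate}
\end{proposition}

\noindent The proof is in Appendix~\ref{app:log}. Thus the loss in Theorem~\ref{thm:main} is optimal up to the exponent of the logarithm.

\subsection{A Statistical Consequence}

Because Theorem~\ref{thm:factor} holds at every degree, it also controls the full likelihood ratio. For PSD signals, tail bounds on \emph{linear} statistics are enough to run the second moment method.

\begin{corollary}
Let $X$ be drawn from a PSD prior with $\Pr\{|\la X,U\ra|\ge t\}\le2e^{-t^2/2}$ for all $t\ge0$ and all $U$ with $\|U\|_F=1$. Then
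\[
\EE\la X^1,X^2\ra^k\le(Ck\log^2n)^k\qquad\text{for all }k\ge1 .
\]
In particular, if $\lambda\le c/\log n$, the model with signal $\lambda X$ has $\|d\PP/d\QQ\|^2\le2$, so no test has both error probabilities tending to zero.
\end{corollary}
\begin{proof}
Under the tail hypothesis, Talagrand's comparison inequality \cite[Section~8.6]{Ver18} states that every bounded set $S=-S$ satisfies
\[
\Big(\EE\sup_{U\in S}|\la X,U\ra|^k\Big)^{1/k}\le C\Big(\EE\sup_{U\in S}\la Z,U\ra+\sqrt k\,\sup_{U\in S}\|U\|_F\Big).
\]
Apply Theorem~\ref{thm:factor} to $T=\EE X^{\otimes k}$. For $A=A_j$, let $S$ consist of the matrices $(u^\top A_{ab}v)_{a,b}$ with $u,v$ unit vectors. These have Frobenius norm at most $\sigma(A)\le1$. With \eqref{eq:tropp}, we obtain $\EE\|A_j[X]\|^k\le(Ck\log n)^{k/2}$. H\"older's inequality then gives
\[
\|T\|_F^2=\EE\la T,X^{\otimes k}\ra\le\kappa^k\|T\|_F(Ck\log n)^{k/2}.
\]
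The first claim follows because $\|T\|_F^2=\EE\la X^1,X^2\ra^k$. The second follows by summing \eqref{eq:ldlr} over all degrees.
\end{proof}

\noindent Positivity is again essential. A matrix with independent standard Gaussian entries has the same tails, yet it is detectable once $\lambda\gg n^{-1/2}$.

\subsection{Extensions}

We leave three questions open. The first is the correct loss in Theorem~\ref{thm:main}, which lies between $\sqrt{\log n/\log\log n}$ and $\log n$. The second is Question~\ref{q:main} for general signals when $D$ is a power of $N$; tensors of odd order with an arbitrary spike prior are a natural test case. The third is whether Theorem~\ref{thm:nogap} holds when the type I error is only $o(1)$.

\appendix

\section{Omitted Proofs}

\subsection{Lower Bound Without a Gap}
\label{app:nogap}

In place of the trace of a power used in \cite{KWB19}, we use a log-determinant. Log-determinants are known test statistics for spiked models \cite{OMH13}. The property we need is familiar from the theory of barrier functions \cite{Gul97}: the determinant has only real roots along any line of symmetric matrices through a positive definite one. As a result, the even derivatives of its logarithm involve no cancellation.

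\begin{proof}[Proof of Theorem~\ref{thm:nogap}]
Let $\delta=(9kN)^{-3k}$ and $a=\|\EE X^{\otimes k}\|_F/\sqrt{k!}$. By \eqref{eq:ldlr}, it suffices to show that $a\ge c/(km\log(kN))$.

\paragraph{Normalizing.}
The test accepts $y$ exactly when $H(y):=tI-M(y)\succ0$. Since $\delta<1/2$, it accepts both $z$ and $-z$ for some $z$, so $H(0)\succ0$. Multiplying on both sides by $H(0)^{-1/2}$, we may assume that $H(y)=I-K(y)$ with $K$ linear. For a unit vector $v$, the centered Gaussian $v^\top K(Z)v$ is at least $1$ with probability at most $\delta$, so its variance is at most $1$. Hence $\|K(y)\|\le\|y\|$ for all $y$.

Let $\beta^2=1+1/(2\sqrt N)$. The density of $\beta Z$ with respect to $Z$ has second moment $(1-1/(4N))^{-N/2}\le2$. By Cauchy--Schwarz, the event $\sG=\{H(\beta Z)\succ0\}$ fails with probability at most $2\sqrt\delta$. On $\sG$,
\[
H(Z)\succeq(1-1/\beta)I\succeq I/(6\sqrt N).
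\]

\paragraph{Differentiating the log-determinant.}
Put $\eps=1/(24k\sqrt N)$ and $f(y)=-\log|\det(H(y)+i\eps I)|$. The eigenvalues of $H(y)+i\eps I$ have modulus in $[\eps,2+\|y\|]$, so $\|f\|\le Cm\log(kN)$. The $k$th derivative of $f$ in the direction $x$ is given by
\begin{equation}\label{eq:deriv}
\frac{\partial_x^kf(y)}{(k-1)!}=\operatorname{Re}\Tr\Big[\big((H(y)+i\eps I)^{-1}K(x)\big)^k\Big].
\end{equation}
This is always at least $-m(\|x\|/\eps)^k$.

On $\sG$, write $H=H(Z)$ and $S=H^{-1/2}K(x)H^{-1/2}$. Then
\[
(H+i\eps I)^{-1}=H^{-1/2}(I+E)H^{-1/2},\qquad\|E\|\le6\sqrt N\eps=\frac1{4k}.
\]
So \eqref{eq:deriv} at $y=Z$ equals $\operatorname{Re}\Tr[((I+E)S)^k]$. Expand the product and apply H\"older's inequality for Schatten norms to each term containing $E$. Since $S$ is symmetric and $k$ is even, the result is at least
\[
\Big(2-\big(1+\tfrac1{4k}\big)^k\Big)\Tr(S^k)\ge\tfrac12\Tr(S^k)\ge0 .
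\]
If the test rejects $x+Z$, then $I-S$ is not positive definite, so $\Tr(S^k)\ge1$. Averaging over $X$ and $Z$ gives
\begin{equation}\label{eq:lower}
\frac{\EE\,\partial_X^kf(Z)}{(k-1)!}\ge\frac12\Big(\frac12-2\sqrt\delta\Big)-2\sqrt\delta\,m\,\eps^{-k}\,\EE\|X\|^k .
\end{equation}

\paragraph{Comparing with the LDLR.}
We have $\|X\|^k=\la I_N^{\otimes k/2},X^{\otimes k}\ra$, so $\EE\|X\|^k\le N^{k/4}k^{k/2}a$. Moreover
\[
\eps^{-k}N^{k/4}k^{k/2}=(24k^{3/2}N^{3/4})^k\le\delta^{-1/2}.
\]
The right side of \eqref{eq:lower} is therefore at least $\frac15-2ma$.

Gaussian integration by parts and Bessel's inequality for the Hermite expansion give $\|\EE\nabla^kf(Z)\|_F\le\sqrt{k!}\,\|f\|$. The left side of \eqref{eq:lower} is thus
\[
\frac{\la\EE\nabla^kf(Z),\EE X^{\otimes k}\ra}{(k-1)!}\le k\,\|f\|\,a .
\]
We conclude that $a\,(k\|f\|+2m)\ge1/5$, as required.
\end{proof}

\subsection{Necessity of the Logarithmic Loss}
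\label{app:log}

\begin{proof}[Proof of Proposition~\ref{prop:log}]
Let $\rho=n^{-1/2}(\log n)^{-d}$ and $D=\lceil(2d+1)\log_2\log n\rceil$. Let $X$ be diagonal, with independent entries equal to $\sqrt D$ with probability $\rho$ and to $0$ otherwise. We take $n$ large throughout.

\paragraph{Divergence of the LDLR.}
By a Chernoff bound, $X$ has at least $\rho n/2$ nonzero entries except with probability $o(1/n)$. So under any $\nu\le n\sP$, it has at least $\rho n/4$ nonzero entries on average. The polynomial $n^{-1/2}\sum_iX_{ii}^D$ is the inner product of $X^{\otimes D}$ with a unit tensor. Using $D^D/D!\ge2^{D-1}$, we get
\[
\|L_\nu^{\le D}\|^2\ge\frac{D^D}{D!}\cdot\frac{\rho^2n}{16}\ge2^{D-5}(\log n)^{-2d}\ge\frac{\log n}{32}.
\]

\paragraph{Matching moments.}
Choose $c_d$ so that $\mu:=\lambda\sqrt D\le\frac18\sqrt{\log n}$, and let $b=2\sqrt{\log n}$. All densities below are relative to $\sN(0,1)$. Let $\pi$ have density $1+\phi$, where
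\[
\phi(z)=\rho\Big(e^{\mu z-\mu^2/2}\,\mathbf 1\{z\le b\}-\Pr\{\sN(\mu,1)\le b\}\Big).
\]
Write $\PP_\pi$ for the law of a matrix with independent entries, drawn from $\pi$ on the diagonal and from $\sN(0,1)$ elsewhere. Since $\Pr\{\sN(\mu,1)>b\}\le1/n$, the total variation distance between $\PP_\pi$ and the law of $\lambda X+Z$ is at most $\rho=o(1)$.

We have $\|\phi\|_\infty\le\rho e^{\mu b}\le n^{-1/4}$. The Gaussian integrals of $z^j\phi(z)$ for $0\le j\le d$ are $O_d(\rho\log^{d/2}n)=o(n^{-1/2})$, and the one for $j=0$ vanishes. By solving a fixed nonsingular linear system, we can match these $d+1$ integrals with a function $g$ that is a polynomial of degree at most $d$ on $[-1,1]$ and zero elsewhere. Then $\|g\|_\infty=o(n^{-1/2})$.

Let $\pi'$ have density $1+g$. It has the same first $d$ moments as $\pi$, and
\begin{equation}\label{eq:chi}
\|d\PP_{\pi'}/d\QQ\|^2\le(1+\|g\|_\infty^2)^n=1+o(1).
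\end{equation}
Put $\eps=2n^{-1/4}$, so that $\eps\ge\|g\|_\infty+\|\phi\|_\infty$. Then $\pi'':=(\pi'-(1-\eps)\pi)/\eps$ is a probability measure, again with the same first $d$ moments.

\paragraph{Resampling.}
Suppose $M$ has entry degree $d$ and distinguishes with a gap. For $u\in[0,1]$, let $M_u(Y)$ be the expectation of $M$ after each diagonal entry of $Y$ is independently resampled from $\pi$ with probability $u$. Each monomial of $M$ involves at most $d$ entries, so $M_u$ is a polynomial in $u$ of degree at most $d$.

Consider the norm $\|F\|_*=\EE_{\PP_\pi}\|F(Y)\|$. Jensen's inequality gives $\|M_u\|_*\le\|M\|_*$ on $[0,1]$. Markov's inequality for the derivative of a polynomial extends to normed spaces by duality, and it gives
\[
\|M_\eps-M\|_*\le2d^2\eps\,\|M\|_* .
\]
Because the moments agree, $M_\eps$ is unchanged if we resample from $\pi''$ instead of $\pi$. That resampling carries $\PP_\pi$ to $\PP_{\pi'}$. By Jensen's inequality, Cauchy--Schwarz, \eqref{eq:chi}, and \eqref{eq:moment},
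\[
(1-2d^2\eps)\|M\|_*\le\|M_\eps\|_*\le\EE_{\PP_{\pi'}}\|M(Y)\|\le(1+o(1))B .
\]
But a gap requires $\|M\|_*\ge(1+\gamma-o(1))B$, which is a contradiction.
\end{proof}

\end{document}
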